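\documentclass[journal,a4paper,twocolumn,oneside]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ex}{ex}

\begin{document}

\title{Removing the Degree-Three Constraint from Binary Message-Passing by Inverted Ties and Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary message-passing decoders are studied for check-regular low-density parity-check (LDPC) codes with positive design rate and bounded variable node degrees of at least two. Lechner, Pedersen and Kramer found that cycles of degree two and three variable nodes trap their decoder, and that avoiding these cycles requires $3\lambda_2+4\lambda_3<6/d_c$. It is shown that the term $4\lambda_3$ disappears after a small change to the decoder: in every hundredth iteration ties are broken against the stored bit, and decoding then restarts from the hard decisions. Degree two nodes act as relays between iterations, and all messages remain binary. Codes on which this decoder corrects a linear number of worst-case errors exist if and only if $3\lambda_2<6/d_c$, and no decoder admits a weaker condition. Used as a second stage, it gives exponentially small block error probability below the threshold of the original decoder, for almost all codes of a stable ensemble that have no cycle of degree two nodes. Finally, if all variable nodes have degree at least three, a suitable sequence of inversions without restarts corrects a number of errors that is exponential in the girth.
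\end{abstract}

\section{Introduction}
\label{sec:intro}
The simplest message-passing decoders for LDPC codes are Gallager's algorithms A and B \cite{Gallager,RU01}. They send one bit along each edge, form parities at the check nodes, and vote at the variable nodes. Lechner, Pedersen and Kramer \cite{LPK} extended them to soft channel outputs and identified an obstacle. Errors persist on a cycle whose variable nodes all have degree two or three, even when the other messages entering its check nodes are correct \cite[Th.~3]{LPK}. Long codes without such cycles exist precisely when \cite[Th.~4]{LPK}
\begin{equation}
\label{equ:old}
3\lambda_2+4\lambda_3<\frac{6}{d_c},
\end{equation}
where $\lambda_i$ is the fraction of edges at variable nodes of degree $i$ and $d_c$ is the check node degree. This rules out all regular codes with variable node degree three.

For these regular codes the obstacle is well understood. At girth $g\ge10$, algorithm A corrects every pattern of $g/2-1$ errors \cite{CNVM} but not every pattern of $g/2$ errors \cite{CV}. Its guarantee is therefore at most logarithmic in the length $N$. Burshtein and Miller \cite{BM} proved linear guarantees for message-passing, but their expansion requirement excludes degrees three and four. Burshtein \cite{Burshtein} reached degree four for bit flipping. For degree three, Korada and Urbanke \cite{KU} showed that the bit error probability stays small under unlimited iterations, in part of the range below the threshold.

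Stronger results for degree three use richer decoders. Kudekar, Richardson and Iyengar \cite{KRI} switch to ternary messages. Nguyen, Vasi\'c and Marcellin \cite{NVM} add a second bit to each variable node of a flipping algorithm. Viderman \cite{Viderman} corrects a linear number of errors by locating suspicious positions and decoding them as erasures. To our knowledge, no linear guarantee has been published for degree three with binary messages, parity check nodes and one stored bit per variable node.

In this work, we give such a guarantee and determine all check-regular degree distributions for which it is possible. Our decoder repeats a \emph{pass}. A pass consists of 99 majority iterations, one iteration with inverted tie-breaking, and a decision that overwrites the stored bits. Degree two nodes only relay messages between iterations. For a fixed check-regular distribution with positive design rate and bounded variable node degrees of at least two, the results are the following.
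\begin{itemize}
\item Codes on which this decoder corrects a linear number of worst-case errors exist if and only if
\begin{equation}
\label{equ:new}
3\lambda_2<\frac{6}{d_c}.
\end{equation}
Decoding takes $O(\log N)$ parallel rounds. If \eqref{equ:new} fails, then no decoder has a linear guarantee (Theorem~\ref{th:main}).
\item There is no loss in threshold. Suppose that $\lambda_2(d_c-1)<1$, which follows from the stability condition of \cite{LPK}. For almost all codes of the standard ensemble without cycles of degree two nodes, appending passes to the decoder of \cite{LPK} makes the block error probability exponentially small on any fixed channel below its threshold (Theorem~\ref{th:threshold}).
\item If all variable nodes have degree at least three, a suitable sequence of inverted iterations corrects a number of errors exponential in the girth, without any overwriting (Theorem~\ref{th:girth}).
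\item Under \eqref{equ:old} there are codes on which majority iterations alone correct a linear number of errors (Theorem~\ref{th:ordinary}). This turns the graph-theoretic conclusion of \cite[Th.~4]{LPK} into a decoding guarantee.
\end{itemize}

Several ingredients come from earlier work. Overwriting stored bits is the principle of bit flipping \cite{Gallager,SS}. Perturbing a decoder to free it from trapping sets is studied in \cite{SWB,IV}. Enclosing the errors in a set that is grown until expansion stops it is done in \cite{KU,Viderman}, and finishing a density evolution argument with a worst-case guarantee goes back to \cite{LMSS,BM}. The necessity of \eqref{equ:new} is essentially known from work on the minimum distance \cite{TZ,OTA,AT}. The main new step is Theorem~\ref{th:pass}, which shows that one pass halves every small error pattern on an expanding graph, whatever its check node degrees.

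Section~\ref{sec:preliminaries} fixes notation, and Section~\ref{sec:components} defines and analyzes a pass. Degree distributions and thresholds are treated in Section~\ref{sec:irregular}. Section~\ref{sec:implementation} examines simpler versions of the decoder.

\section{Preliminaries}
\label{sec:preliminaries}
A factor graph has $N$ variable nodes and $M$ check nodes. As in the standard ensemble \cite{RU01}, parallel edges are allowed, and each carries its own messages. A \emph{degree distribution} consists of a check node degree $d_c$ and rational edge fractions $\lambda_2,\ldots,\lambda_\Delta$ with design rate $R=1-M/N>0$. In particular, $d_c\ge3$. The number of variable nodes of degree $i$ is
\begin{equation}
\label{equ:counts}
N_i=\lambda_iMd_c/i .
\end{equation}
The length $N$ grows through values for which these numbers and $M$ are integers. Constants may depend on the degree distribution.

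Code symbols and messages take values in $\{+1,-1\}$. All decoders below are symmetric, so we assume that the all-$(+1)$ word is sent and call the value $-1$ \emph{wrong}. A \emph{round} is one parallel exchange of messages along the edges.

By a \emph{walk} we always mean one in which consecutive edges are different. In a tree there is only one such walk between two given vertices. Hence the union of two different walks with the same start and end contains a cycle.

The \emph{excess} $\ex(H)$ of a graph $H$ is its number of edges minus its number of vertices. We call a factor graph \emph{$n$-sparse} if every subgraph $H$ with $s\le n$ variable nodes satisfies
\begin{equation}
\label{equ:sparse}
\ex(H)\le s/120 .
\end{equation}
For a set $S$ of variable nodes, let $\Gamma(S)$ be its set of neighbors. Let $H(S)$ consist of $S$, $\Gamma(S)$ and all edges of $S$. Among the subgraphs whose set of variable nodes is $S$, the graph $H(S)$ has the largest excess. Thus \eqref{equ:sparse} is the expansion condition
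\begin{equation*}
|\Gamma(S)|\ge\sum_{v\in S}(d_v-1)-\frac{|S|}{120},\qquad |S|\le n,
\end{equation*}
where $d_v$ is the degree of $v$.

We use the Moore bound \cite{AHL} in the following form. A graph with $a$ vertices, at least $(1+\gamma)a$ edges, where $\gamma>0$, and girth $g$ satisfies
\begin{equation}
\label{equ:moore}
a\ge(1+2\gamma)^{\lfloor g/2\rfloor-1}.
\end{equation}

\section{Error Propagation in the Component Decoders}
\label{sec:components}
In this section all variable nodes have degree at least three. The check node degrees are arbitrary.

\subsection{Check Node Decoder}
In iteration $\ell\ge0$ the variable nodes send first. A check node then returns on each edge $e$ the product $u_e^{(\ell)}$ of the messages on its other edges. A wrong output therefore implies a wrong input on another edge in the same iteration.

\subsection{Variable Node Decoder}
Each variable node $v$ stores a bit $y_v$, which is initially the hard decision of the channel. In iteration $0$ it sends $y_v$ on all edges. In iteration $\ell\ge1$ it sends on edge $e$ the value
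\begin{equation}
\label{equ:update}
\sign\Big(\frac{\sigma_\ell}{2}\,y_v+\sum_{e'\ne e}u_{e'}^{(\ell-1)}\Big),
\end{equation}
where the sum is over the other edges of $v$. The iteration is \emph{ordinary} if $\sigma_\ell=+1$ and \emph{inverted} if $\sigma_\ell=-1$. An ordinary iteration coincides with the rule of \cite{LPK} when the extrinsic reliability exceeds the channel reliability. The decision after iteration $\ell$ is
\begin{equation}
\label{equ:decision}
\sign\Big(\frac12\,y_v+\sum_{e}u_e^{(\ell)}\Big).
\end{equation}

Since $d_v\ge3$, a wrong decision needs at least two wrong inputs. A wrong message in \eqref{equ:update} arises in one of two ways:
\begin{itemize}
\item a \emph{collision}, in which at least two of the other inputs are wrong;
\item a \emph{tie}, in which exactly one of them is wrong, $d_v=3$, and $\sigma_\ell y_v=-1$.
\end{itemize}
Every wrong message can thus be followed backwards through wrong messages until iteration $0$. We call any walk obtained in this way a \emph{trace}.

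A \emph{pass} consists of iteration $0$, the ordinary iterations $1,\ldots,99$, and the inverted iteration $100$. At its end, each $y_v$ is overwritten by \eqref{equ:decision}.

\subsection{Example}
Consider a cycle of degree three nodes whose stored bits are wrong, and suppose that all messages entering the cycle from outside are correct. Each message along the cycle is decided by a tie, so ordinary iterations keep it wrong. An inverted iteration makes all these messages correct at once, and the decision then corrects the cycle.

There are two difficulties in general. During the inverted iteration, correct nodes pass on errors that they would otherwise block. Furthermore, collisions are unaffected by the inversion. We now bound both effects.

\subsection{Effect of a Pass}
We first show that the errors stay inside a small set.

\begin{lemma}
\label{lem:confine}
Let $E$ be a set of variable nodes in an $n$-sparse graph, with $1\le|E|\le n/8$. There is a set $S\supseteq E$ with $|S|\le5|E|$ such that no variable node outside $S$ has two edges to $\Gamma(S)$, and such that the following holds. Whenever all wrong stored bits lie in $E$ and no two consecutive iterations are inverted, a variable node outside $S$
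\begin{itemize}
\item[(a)] never sends a wrong message to $\Gamma(S)$, and
\item[(b)] never receives two wrong messages in one iteration.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Start with $S=E$. As long as $\ex(H(S))$ can be increased by adding at most three variable nodes, add them. The initial excess is at least $-|E|$. If $|S|\le n$ after $k$ steps, then \eqref{equ:sparse} gives
\begin{equation*}
k-|E|\le\frac{|E|+3k}{120}.
\end{equation*}
Hence $k\le\frac{121}{117}|E|$ and $|S|\le|E|+3k\le5|E|$. One more step gives at most $5|E|+3\le n$ nodes, so the argument applies again. The process therefore stops with $|S|\le5|E|$.

Call a variable node outside $S$ a \emph{boundary node} if it is adjacent to $\Gamma(S)$. Call an edge between $v\notin S$ and a check node $c$ \emph{exposed} if $c\in\Gamma(S)$, or if another edge of $c$ leads to a boundary node. We claim that $v$ has at most one exposed edge.

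To see this, contract $H(S)$ to one vertex $r$. An exposed edge of $v$ is the last edge of a walk of length one or three from $r$ to $v$. Two exposed edges give two different walks. Their union is connected and contains a cycle, so it has at least as many edges as vertices, counting $r$. Adding it to $H(S)$ increases the excess and adds at most three variable nodes. This contradicts the choice of $S$ and proves the claim. In particular, $v$ has at most one edge to $\Gamma(S)$.

We next prove by induction that a wrong message from a variable node outside $S$ can only be sent in an inverted iteration, by a boundary node, to a check node outside $\Gamma(S)$. In iteration $0$ there are no such messages. Suppose that the statement holds in iteration $\ell$. Every wrong message received by $v\notin S$ in that iteration then arrives on an exposed edge, so there is at most one. If iteration $\ell$ is not inverted, this message comes from $\Gamma(S)$.

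Since $y_v=+1$, node $v$ can send a wrong message in iteration $\ell+1$ only through a tie with $\sigma_{\ell+1}=-1$. In that case iteration $\ell$ is not inverted. Thus $v$ is a boundary node, and its wrong input arrived on its only edge to $\Gamma(S)$. The wrong output leaves on another edge. This completes the induction and proves (a) and (b).
\end{IEEEproof}

By (a), all traces of a wrong message on an edge of $H(S)$ stay in $H(S)$. By (b), all decisions outside $S$ are correct.

\begin{theorem}
\label{th:pass}
Consider an $n$-sparse graph whose variable nodes have degree at least three. If $t\le n/8$ stored bits are wrong before a pass, then at most $t/2$ are wrong after it.
\end{theorem}
\begin{IEEEproof}
Let $E$ and $E'$ be the sets of wrong stored bits before and after the pass. The case $t=0$ is clear. Otherwise, take $S$ from Lemma~\ref{lem:confine}.

\emph{Pruning.} Put $H_0=H(S)$. Let $L_k$ be the set of vertices of degree at most one in $H_k$, and obtain $H_{k+1}$ by deleting $L_k$. Every vertex of $L_{k+1}$ is adjacent in $H_k$ to a vertex of $L_k$, and a vertex of $L_k$ has at most one neighbor there. Hence $|L_{k+1}|\le|L_k|$. Moreover, $L_0$ contains only check nodes, so $L_1,L_3,\ldots,L_{159}$ are 80 disjoint subsets of $S$. It follows that $|L_{159}|\le|S|/80$.

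Let $F$ be $H_{159}$ without its isolated vertices. Call a vertex of degree at least three in $F$ a \emph{branch vertex}. The sum of $\deg_F(z)-2$ over all vertices $z$ of $F$ equals $2\ex(F)\le|S|/60$. The only negative terms equal $-1$ and come from $L_{159}$. Since $d\le3(d-2)$ for $d\ge3$, we get
\begin{equation}
\label{equ:branch}
\sum_{z\text{ branch}}\deg_F(z)\le3\Big(\frac{|S|}{60}+\frac{|S|}{80}\Big)\le\frac{7t}{16}.
\end{equation}

\emph{Traces of wrong decisions.} A node $v\in E'$ lies in $S$ and receives at least two wrong messages in iteration $100$. A trace of such a message has 202 edges and the form
\begin{equation*}
v,\ c_1,\ v_1,\ c_2,\ v_2,\ \ldots,\ c_{101},\ v_{101},
\end{equation*}
where $v_i$ sends a wrong message to $c_i$ in iteration $101-i$. Together with a trace that leaves $v$ on another edge, it forms a walk of length 404 in $H_0$ with $v$ in the middle.

By induction on $k$, a vertex that occurs at least $k$ steps from both ends of a walk in $H_0$ belongs to $H_k$. Therefore the first $202-159=43$ edges of the trace, which lead from $v$ to $c_{22}$, lie in $F$.

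This holds for every choice of the trace. If the message of $v_i$ with $i\le21$ results from a collision, then the trace can be continued through either of two wrong inputs. Both input edges and the output edge then lie in $F$, so $v_i$ is a branch vertex. Consequently, if $i\le21$ and $v_i$ is not a branch vertex, its message results from a tie. As only iteration $100$ is inverted, this means that
\begin{equation}
\label{equ:pattern}
v_i\notin E\ \text{ if } i=1,\qquad v_i\in E\ \text{ if } 2\le i\le21 .
\end{equation}

\emph{Counting.} For each $v\in E'$, fix two traces with different first edges. This gives $2|E'|$ traces, each identified by its first edge. We divide them into two classes.

In the first class, one of $c_1,v_1,\ldots,c_{21},v_{21}$ is a branch vertex. Let $z$ be the first one, and let $e$ be the edge by which the trace reaches it. Starting at $z$ along $e$, the way back to $v$ is forced, since the intermediate vertices have degree two in $F$. If the first branch vertex is $c_1$ or $v_1$, then $v$ is the first variable node met. Otherwise, \eqref{equ:pattern} shows that $v_1$ is the first variable node met outside $E$, and $v$ is the next variable node. Each pair $(z,e)$ thus accounts for at most two traces. By \eqref{equ:branch}, the first class has at most $7t/8$ members.

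In the second class, all of $c_1,v_1,\ldots,c_{21},v_{21}$ have degree two in $F$. Assign to such a trace its edges between $v_i$ and $c_i$ for $2\le i\le21$. Starting on one of these edges and moving away from its variable node, the way is again forced, and the first variable node met outside $E$ is $v_1$. The edge therefore determines both $i$ and the first edge of the trace. Hence each trace is assigned 20 different edges, and no edge is assigned twice. Every assigned edge is an edge of $F$ at a node of $E$ that has degree two in $F$. There are at most $2t$ such edges, so the second class has at most $t/10$ members.

Altogether, $2|E'|\le(7/8+1/10)\,t<t$.
\end{IEEEproof}

Thus $\lfloor\log_2t\rfloor+1$ passes correct any $t$ errors, $1\le t\le n/8$. No constant in Theorem~\ref{th:pass} depends on the degrees. This is needed in Section~\ref{sec:stability}, where the theorem is applied to check nodes of unbounded degree.

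\section{Irregular Codes}
\label{sec:irregular}
We now admit variable nodes of degree two. After reducing this case to the previous one, we characterize the feasible degree distributions and then turn to noisy channels.

\subsection{Merging of Check Nodes}
\label{sec:merging}
Suppose that there is no cycle of degree two nodes, i.e., no cycle all of whose variable nodes have degree two. The check nodes and the degree two nodes then form a forest. Call the remaining edges \emph{outer edges}. Contracting each tree to one check node gives the \emph{reduced graph}, in which all variable nodes have degree at least three.

The decoder treats each tree as a unit, as is customary for the chains of degree two nodes in repeat-accumulate codes (see, e.g., \cite{AT}). For $d_v=2$, rule \eqref{equ:update} simply relays the other input. After each of their updates, the variable nodes of higher degree hold their messages for $B$ rounds, where $B$ bounds the number of check nodes in a tree. During these rounds only the trees are updated.

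The output on each outer edge is then the product of the inputs on the other outer edges of its tree. The decoder therefore performs a pass on the reduced graph in $O(B)$ rounds. Once the stored bits of higher degree are correct, one more execution of iteration $0$ makes all messages correct, and \eqref{equ:decision} recovers the degree two nodes. We call this procedure \emph{decoding by passes}. By Theorem~\ref{th:pass}, if the reduced graph is $\beta N$-sparse, it corrects any $\beta N/8$ or fewer errors in $O(B\log N)$ rounds.

Sparsity follows from the usual union bound for expansion \cite{SS,BM}, which we adapt to allow some large check nodes. Let
\begin{equation*}
\psi(m)=m\big(1+\ln(N/m)\big).
\end{equation*}
This function increases on $[1,N]$, and $\binom Nm\le\exp(\psi(m))$.

\begin{lemma}
\label{lem:random}
Fix $\Delta$ and $K\ge1$. Consider at most $N$ variable nodes of degree at most $\Delta$, with at least $N/K$ sockets in total. Match these uniformly at random to the sockets of a set of check nodes, any $m\le N$ of which have at most $K\psi(m)$ sockets together. There is a constant $\beta>0$ such that the graph is $\beta N$-sparse with probability $1-o(1)$. Both $\beta$ and the error term depend only on $\Delta$ and $K$.
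\end{lemma}
\begin{IEEEproof}
Let $\beta\le1/(2K\Delta)$, and reveal the edges of a set $S$ of $s\le\beta N$ variable nodes one at a time. Call an edge a repeat if its check node has already been reached. Then $\ex(H(S))$ is the number of repeats minus $s$. At least $N/(2K)$ sockets are always free, so each edge is a repeat with conditional probability at most
\begin{equation*}
p=2K^2\Delta\,\frac sN\Big(1+\ln\frac Ns\Big).
\end{equation*}
For small $\beta$ we have $p\le1$. The probability that some set of size $s$ violates \eqref{equ:sparse} is then at most
\begin{equation*}
\Big(\frac{3N}{s}\,2^{\Delta}\,p^{121/120}\Big)^{s}.
\end{equation*}
The base is a function of $s/N$ that tends to zero with $s/N$. Choose $\beta$ so that it is at most $1/2$. Each term is then at most $2^{-s}$ and vanishes for fixed $s$ as $N\to\infty$. Hence the sum over $s$ is $o(1)$.
\end{IEEEproof}

\subsection{Feasible Degree Distributions}
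The following theorem is our main result.

\begin{theorem}
\label{th:main}
Fix a degree distribution.
\begin{itemize}
\item[(a)] If $3\lambda_2<6/d_c$, then there is an $\alpha>0$ and, for all large $N$, a factor graph with this distribution on which decoding by passes corrects every pattern of at most $\alpha N$ errors in $O(\log N)$ rounds.
\item[(b)] If $3\lambda_2\ge6/d_c$, then every code with this distribution has minimum distance $O(N/\log N)$. Hence no decoder corrects a linear number of worst-case errors.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
By \eqref{equ:counts}, the condition in (a) is $N_2<M$. Split the check nodes into $M-N_2$ nonempty groups of size at most
\begin{equation*}
B=\left\lceil\frac{1}{1-\lambda_2d_c/2}\right\rceil .
\end{equation*}
Join each group into a path by degree two nodes. This uses exactly $N_2$ nodes. Match the remaining sockets at random. The reduced graph has $N-N_2>RN$ variable nodes, and its check nodes have degree at most $Bd_c$. By Lemma~\ref{lem:random} it is $\beta N$-sparse with probability $1-o(1)$. This proves (a) with $\alpha=\beta/8$.

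For (b), view the $N_2\ge M$ degree two nodes as the edges of a graph $D$ on the check nodes. A cycle of length $k$ in $D$ gives a codeword of weight $k$. Put $h=\lceil\sqrt N\rceil$, and let $Q$ be the number of components of $D$ with fewer than $h$ vertices. If one of them contains a cycle, we are done. Otherwise they are trees, and the rest of $D$ has excess at least $Q$. If $Q\ge M/h$, then \eqref{equ:moore} with $\gamma=1/h$ gives a cycle of length $O(h\log N)$, and we are again done.

Assume therefore that $Q<M/h$, and choose a rooted spanning tree in each component. Repeatedly cut off a smallest subtree that consists of a vertex with all its remaining descendants and has at least $h$ vertices. Such a piece has at most $d_ch$ vertices, and at most one smaller piece remains per component. The number of pieces is at most $2M/h+Q\le3h$.

At least $N-M=RN$ variable nodes are not edges of the spanning trees. Let $w=\lceil4h/\log_2h\rceil$. For large $N$, the number of $w$-element sets of such nodes is at least
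\begin{equation*}
(RN/w)^w\ge h^w>2^{3h}.
\end{equation*}
Two of these sets therefore send the same number of edges, modulo two, into every piece. Their symmetric difference is nonempty, touches at most $2w\Delta$ pieces, and leaves an even number of unsatisfied check nodes in each. Within each piece, pair these check nodes and add the connecting tree paths modulo two. The result is a nonzero codeword of weight at most $2w(1+\Delta d_ch)=O(N/\log N)$.
\end{IEEEproof}

Part (b) is included to cover every graph at the boundary $N_2=M$. Stronger bounds are known when the inequality is strict \cite{OTA,AT}, and for structured codes on the boundary \cite{TZ}.

Part (a) places no restriction on $\lambda_3$. For $\lambda_2=0$ its construction is the standard ensemble, and $B=1$. In particular, for every $d_c\ge4$, almost all regular codes with variable node degree three correct a linear number of errors under decoding by passes.

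\subsection{Stability and Thresholds}
\label{sec:stability}
Arranging the degree two nodes in short paths changes density evolution. To keep the thresholds of \cite{LPK}, we now use the standard ensemble, in which all sockets are matched uniformly at random.

Consider a binary-input symmetric memoryless channel, quantized or not. The decoder of \cite{LPK} sends the sign of
\begin{equation}
\label{equ:lpk}
L_{ch}+D_{av}^{(\ell)}\sum_{e'\ne e}u_{e'}^{(\ell-1)},
\end{equation}
where $L_{ch}$ is the channel L-value. We take the reliabilities $D_{av}^{(\ell)}$ from density evolution and resolve zeros symmetrically. The channel is \emph{below the threshold} if the message error probability given by density evolution tends to zero.

The stability condition $(\lambda_2+2\epsilon_{ch}\lambda_3)(d_c-1)<1$ of \cite[Th.~2]{LPK}, where $\epsilon_{ch}$ is the hard decision error probability, implies
\begin{equation}
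\label{equ:stable}
\mu=\lambda_2(d_c-1)<1 .
\end{equation}
We use two known facts about the standard ensemble. First, under \eqref{equ:stable} the probability that there is no cycle of degree two nodes tends to $\sqrt{1-\mu}$ \cite{DRU,MCT}. Second, after a fixed number of iterations, the fraction of wrong messages is within any fixed positive distance of its density evolution value, except with a probability over graph and channel that is exponentially small in $N$ \cite{RU01,LMSS,MCT}.

\begin{theorem}
\label{th:threshold}
Fix a degree distribution that satisfies \eqref{equ:stable}. Draw a graph from the standard ensemble, conditioned on having no cycle of degree two nodes.
\begin{itemize}
\item[(a)] There is an $\alpha>0$ such that, with probability $1-o(1)$, decoding by passes corrects every pattern of at most $\alpha N$ errors in $O(\log^2N)$ rounds.
\item[(b)] For each channel below the threshold there are constants $\ell_0$ and $\theta>0$ with the following property. With probability $1-o(1)$ over the graph, $\ell_0$ iterations of \eqref{equ:lpk} followed by decoding by passes have block error probability at most $\exp(-\theta N)$.
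\end{itemize}
\end{theorem}
\begin{IEEEproof}
We first bound the components formed by the check nodes and the degree two nodes in the unconditioned ensemble. Fix $m$ check nodes and declare their sockets active. In each step, reveal the edge at one active socket. If it leads to a degree two node, reveal the second edge of that node as well. If the second edge reaches a new check node, activate its other $d_c-1$ sockets. A socket ceases to be active when its edge is revealed.

Let $\tau$ be the number of steps until no socket is active. The components of the $m$ check nodes have at most $\tau$ outer edges and at most $m+\tau$ check nodes.

Choose $q>\lambda_2$ with $\kappa=1-q(d_c-1)>0$. Each step reveals at most two edges. Hence, for a small constant $\delta>0$, each of the first $\delta N$ steps finds a degree two node with conditional probability at most $q$. Let $j$ be an integer with $2md_c/\kappa\le j\le\delta N$. If $\tau>j$, the number $Z$ of degree two nodes found in the first $j$ steps satisfies $md_c-j+(d_c-1)Z>0$. This implies $Z>qj+\kappa j/(2d_c)$. Comparison with a binomial variable and Hoeffding's inequality give
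\begin{equation}
\label{equ:tail}
\Pr[\tau>j]\le\exp\Big(-\frac{\kappa^2j}{2d_c^2}\Big).
\end{equation}

Take $j=\lceil4d_c^2\psi(m)/\kappa^2\rceil$. If $j\le\delta N$, then \eqref{equ:tail} and a union bound show that all sets of $m$ check nodes have $\tau\le j$, except with probability $\exp(-\psi(m))$. These probabilities sum to $o(1)$ over $m$. If $j>\delta N$, then $\tau\le Md_c\le d_cj/\delta$ always holds. Thus there is a constant $K$ such that, with probability $1-o(1)$, we have $\tau\le K\psi(m)$ for all $m$ and all sets of $m$ check nodes. This remains true after conditioning on an event whose probability is bounded away from zero.

The case $m=1$ gives $B=O(\log N)$. Moreover, any $m$ check nodes of the reduced graph have at most $K\psi(m)$ sockets. These two properties and the conditioning event depend only on the edges of the degree two nodes. Given those edges, the remaining $(1-\lambda_2)Md_c\ge N$ sockets are matched uniformly. Lemma~\ref{lem:random} and Section~\ref{sec:merging} now give (a).

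For (b), choose $\ell_0$ so that density evolution gives an error probability below $\alpha/(2d_c)$ for the check node messages. Let $Y$ be the number of wrong check node messages in iteration $\ell_0$. There are at most $d_cN$ edges, so concentration gives
\begin{equation*}
\Pr[Y>\alpha N]\le\exp(-2\theta N)
\end{equation*}
for some $\theta>0$ and all large $N$. By Markov's inequality, the graphs on which this event has probability above $\exp(-\theta N)$ form a fraction at most $\exp(-\theta N)$ of the ensemble. This fraction is still $o(1)$ after conditioning. Finally, store the decisions \eqref{equ:decision} after iteration $\ell_0$. At most $Y$ of them are wrong, so (a) applies whenever $Y\le\alpha N$.
\end{IEEEproof}

For example, the regular ensemble with degrees three and six has a threshold of about $0.0394$ on the binary symmetric channel \cite{RU01,KU}. It violates \eqref{equ:old}, and a code with these degrees illustrates the error floor in \cite{LPK}. With passes appended, almost all of its codes have exponentially small block error probability at any fixed crossover probability below this threshold.

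\section{Implementation Aspects}
\label{sec:implementation}
A pass needs a global sign and a writable bit at each variable node. This section gives guarantees for decoders that lack one or both of these features.

\subsection{Decoding without Overwriting}
If the stored bits are never changed, then \eqref{equ:update} is a time-varying message-passing decoder in the strict sense of \cite{RU01}. Each message depends only on the channel value and the current extrinsic inputs. Even in this class, the shortest cycle does not limit the decoder to $g/2-1$ errors.

Given the girth $g$, let $k=\lfloor(g-1)/8\rfloor$. Make all odd iterations ordinary. Let the signs of the even iterations follow a de Bruijn sequence \cite{deBruijn}, written as a string of length $2^k+k-1$ that contains every word of $\{+1,-1\}^k$. This takes at most $2^{k+2}$ iterations.

\begin{theorem}
\label{th:girth}
On every factor graph of girth $g$ whose variable nodes have degree at least three, this decoder corrects every error pattern of weight at most
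\begin{equation*}
\frac1{32}\Big(\frac{181}{180}\Big)^{g/2-1}.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
We first show that the graph is $n$-sparse for $n=\frac14(181/180)^{g/2-1}$. Suppose that a subgraph with $s$ variable nodes violates \eqref{equ:sparse}, and take a minimal such subgraph on these variable nodes. Its excess is $x=\lfloor s/120\rfloor+1\le s$, and its check nodes have degree at least two. If there are $b$ of them, then $s+b+x\ge2b$. The subgraph thus has at most $2s+x\le3s$ vertices. Applying \eqref{equ:moore} with $\gamma=1/360$ gives $3s\ge4n$, so $s>n$.

For a nonempty error pattern of weight at most $n/8$, take $S$ from Lemma~\ref{lem:confine}. Since $(181/180)^{12}<4/3$ and $g/8\le k+1$, we have
\begin{equation}
\label{equ:cube}
|S|^3\le n^3<(4/3)^k .
\end{equation}

Consider a window of iterations $2j+1,\ldots,2j+2k$, and suppose that a node of $S$ sends a wrong message in the last one. Follow all traces of this message back to the variable nodes that send in iteration $2j$. These are walks of length $4k$ in $H(S)$. Since $8k<g$, such a walk is determined by its start and end. There are therefore at most $|S|$ traces.

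Select one trace by taking, at each collision, a wrong input through which the fewest traces continue. Each collision at least halves the number of remaining traces, so the selected trace has at most $\log_2|S|$ collisions. At each of its other updates there is a tie, and $\sigma_\ell=-y_v$.

It follows that the word of the $k$ even signs in the window differs in at most $\log_2|S|$ positions from a word that is read off the stored bits along a walk. There are at most $|S|^2$ such walks, and they do not depend on the window. A Hamming ball of radius $r$ has size
\begin{equation*}
\sum_{i\le r}\binom ki\le2^r\sum_{i=0}^k\binom ki2^{-i}=2^r(3/2)^k .
\end{equation*}
Hence at most $|S|^3(3/2)^k$ words can belong to a window that ends with a wrong message from $S$. By \eqref{equ:cube}, this is less than $2^k$.

Every word occurs in some window, so in some iteration all messages from $S$ are correct. By Lemma~\ref{lem:confine}(a), all messages on $H(S)$ are correct from then on. The final decisions in $S$ are thus correct, and those outside $S$ are correct by Lemma~\ref{lem:confine}(b).
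\end{IEEEproof}

Regular graphs with girth proportional to $\log N$ exist \cite[App.~C]{Gallager}. For variable node degree three, Theorem~\ref{th:girth} guarantees on these graphs the correction of a positive power of $N$ errors, compared with $O(\log N)$ for algorithm A \cite{CV}.

\subsection{Decoding with Ordinary Iterations}
We finally use only ordinary iterations, with fixed stored bits and with all nodes updated in every round. This is the setting of \cite[Th.~3]{LPK}. The next theorem shows that, in this setting, no constraint on the degree distribution beyond \eqref{equ:old} is needed.

\begin{theorem}
\label{th:ordinary}
If a degree distribution satisfies \eqref{equ:old}, then there is an $\alpha>0$ and, for all large $N$, a factor graph with this distribution on which $O(\log N)$ ordinary iterations correct every pattern of at most $\alpha N$ errors.
\end{theorem}
\begin{IEEEproof}
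By \eqref{equ:old} and \eqref{equ:counts}, $Q=M-N_2-2N_3$ is a fixed positive fraction of $M$. Start $Q$ trees from single check nodes, and divide the variable nodes of degree two and three evenly among them. Attach each such node to a newest check node of its tree and to one or two new check nodes, according to its degree. This uses all $M$ check nodes. Each tree has at most a constant number $B$ of them, and each check node keeps at least $d_c-2\ge1$ free sockets.

Match the free sockets to the other variable nodes, and let $G^*$ be the graph obtained by contracting the trees. Its variable nodes have degree at least four. By Lemma~\ref{lem:random}, the matching can be chosen so that $G^*$ is $\beta N$-sparse. Put $\alpha=\beta/(8Bd_c)$.

We use two properties of the decoder. A variable node of $G^*$ sends a correct message whenever at most one of its other inputs is wrong. If the inputs of a tree on all outer edges other than $e$ stay correct, then its output on $e$ is correct after $B$ iterations. The latter holds because correct inputs produce a correct output at every node, whatever its stored bit.

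Given a nonempty pattern of at most $\alpha N$ errors, let $E$ consist of the variable nodes of $G^*$ that are in error or are adjacent to a tree containing an error. Then $1\le|E|\le\beta N/8$. Take $S$ from Lemma~\ref{lem:confine}, applied to $G^*$. A variable node of $G^*$ outside $S$ has at most one edge to $\Gamma(S)$, and the trees outside $\Gamma(S)$ contain no errors. By induction on the iteration, only nodes of $S$ and nodes in the trees of $\Gamma(S)$ ever send wrong messages.

In $H(S)$, alternately delete all check nodes of degree at most one and all variable nodes of degree at most two. Suppose that $s$ variable nodes and $m$ edges remain after a deletion of check nodes. At most $m/2$ check nodes remain, so \eqref{equ:sparse} gives $m\le\frac{121}{60}s$. At most $m/3\le0.7s$ variable nodes survive the next step. Hence all vertices are deleted within $O(\log N)$ steps.

Direct each edge of $H(S)$ away from the end that is deleted first. A check node has at most one outgoing edge, and a variable node has at most two. Call a message \emph{forward} if it follows the direction of its edge, and \emph{backward} otherwise.

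By the two properties above, the forward messages from a vertex become and stay correct within $B+1$ iterations after the forward messages into it do. Induction in the order of deletion shows that all forward messages are permanently correct after $O(\log N)$ iterations. The only inputs of a vertex that can still be wrong are then backward messages from vertices deleted later. Induction in the reverse order makes these correct within another $O(\log N)$ iterations. After $B+1$ more iterations, the messages inside the trees and all decisions are correct.
\end{IEEEproof}

\section{Conclusions}
\label{sec:conclusions}
We showed that the restriction on degree three nodes in \eqref{equ:old} is caused by the fixed tie-breaking rule and can be removed without enlarging the message alphabet. For check-regular distributions with positive design rate and bounded variable node degrees of at least two, decoding by passes corrects a linear number of errors on suitable codes exactly when $\lambda_2<2/d_c$. This is also the limit for any decoder. For stable ensembles without cycles of degree two nodes, passes give exponentially small block error probability below the threshold of the original decoder.

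The results are asymptotic. The constants were chosen to keep the proofs short and are too weak to predict performance at practical lengths. We have not determined whether a linear guarantee is possible for regular codes of degree three when the stored bits cannot be overwritten.

\begin{thebibliography}{99}

\bibitem{Gallager}
R.~G. Gallager, \emph{Low-Density Parity-Check Codes}. Cambridge, MA: MIT Press, 1963.

\bibitem{RU01}
T.~J. Richardson and R.~L. Urbanke, ``The capacity of low-density parity-check codes under message-passing decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~2, pp.~599--618, 2001.

\bibitem{LPK}
G.~Lechner, T.~Pedersen, and G.~Kramer, ``Analysis and design of binary message-passing decoders,'' arXiv:1004.4020, 2010.

\bibitem{CNVM}
S.~K. Chilappagari, D.~V. Nguyen, B.~Vasi\'c, and M.~W. Marcellin, ``Error correction capability of column-weight-three LDPC codes: Part II,'' arXiv:0807.3582, 2008.

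\bibitem{CV}
S.~K. Chilappagari and B.~Vasi\'c, ``Error correction capability of column-weight-three LDPC codes,'' arXiv:0710.3427, 2007.

\bibitem{BM}
D.~Burshtein and G.~Miller, ``Expander graph arguments for message-passing algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~2, pp.~782--790, 2001.

\bibitem{Burshtein}
D.~Burshtein, ``On the error correction of regular LDPC codes using the flipping algorithm,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~2, 2008.

\bibitem{KU}
S.~B. Korada and R.~Urbanke, ``Exchange of limits: Why iterative decoding works,'' arXiv:0802.1327, 2008.

\bibitem{KRI}
S.~Kudekar, T.~Richardson, and A.~Iyengar, ``Analysis of saturated belief propagation decoding of low-density parity-check codes,'' arXiv:1412.8090, 2014.

\bibitem{NVM}
D.~V. Nguyen, B.~Vasi\'c, and M.~W. Marcellin, ``Two-bit bit flipping decoding of LDPC codes,'' arXiv:1103.0801, 2011.

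\bibitem{Viderman}
M.~Viderman, ``Linear-time decoding of regular expander codes,'' \emph{ACM Trans. Comput. Theory}, vol.~5, no.~3, 2013.

\bibitem{SS}
M.~Sipser and D.~A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, pp.~1710--1722, 1996.

\bibitem{SWB}
G.~Sundararajan, C.~Winstead, and E.~Boutillon, ``Noisy gradient descent bit-flip decoding for LDPC codes,'' arXiv:1402.2773, 2014.

\bibitem{IV}
P.~Ivani\v{s} and B.~Vasi\'c, ``Error errore eicitur: A stochastic resonance paradigm for reliable storage of information on unreliable media,'' \emph{IEEE Trans. Commun.}, vol.~64, no.~9, 2016.

\bibitem{LMSS}
M.~G. Luby, M.~Mitzenmacher, M.~A. Shokrollahi, and D.~A. Spielman, ``Improved low-density parity-check codes using irregular graphs,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~2, pp.~585--598, 2001.

\bibitem{TZ}
J.-P. Tillich and G.~Z\'emor, ``On the minimum distance of structured LDPC codes with two variable nodes of degree 2 per parity-check equation,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2006.

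\bibitem{OTA}
A.~Otmani, J.-P. Tillich, and I.~Andriyanova, ``On the minimum distance of generalized LDPC codes,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2007.

\bibitem{AT}
I.~Andriyanova and J.-P. Tillich, ``Designing a good low-rate sparse-graph code,'' arXiv:1010.1911, 2010.

\bibitem{AHL}
N.~Alon, S.~Hoory, and N.~Linial, ``The Moore bound for irregular graphs,'' \emph{Graphs Combin.}, vol.~18, pp.~53--57, 2002.

\bibitem{DRU}
C.~Di, T.~J. Richardson, and R.~L. Urbanke, ``Weight distribution of low-density parity-check codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~11, 2006.

\bibitem{MCT}
T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}. Cambridge, U.K.: Cambridge Univ. Press, 2008.

\bibitem{deBruijn}
N.~G. de Bruijn, ``A combinatorial problem,'' \emph{Proc. Kon. Ned. Akad. Wetensch.}, vol.~49, pp.~758--764, 1946.

\end{thebibliography}

\end{document}
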